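# Sample and Sensor Requirements for Extreme Compressed Sensing of Poisson Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kota, LeJeune, Drezek, and Baraniuk showed that $N$ Poisson rates can be identified from repeated noisy readings of as few as one linear sensor. Their theorem does not say how many readings are needed. We determine this number, up to a constant factor in the exponent, for $k$-sparse rates observed by any number $G$ of groups with a fixed number $M$ of sensors each. Maximum likelihood with random sensing matrices attains our bound under any known independent noise with a finite mean. Under Gaussian noise of non-vanishing variance, no matrices and no estimator do better. For one group at a fixed noise level, the answer is $N^{\Theta(k^{1/M})}$ readings, and a linear program attains it. We also find the number of groups needed for a given budget of readings, up to a constant factor. When the library and a sufficiently large budget are polynomial in $k$, this number is $\Theta(k(\log\log k/\log k)^M)$.

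## I. Introduction

Compressed sensing (CS) recovers a $k$-sparse vector from linear measurements, and it needs at least $k$ of them. Microfluidic assays often fall below this limit. A sample can be split into a great many partitions, but each partition is read by only a few sensors.

Kota et al. [1] observed that the random loading of partitions can compensate for the missing sensors. In their multiple measurement vector problem with Poisson signals (MMVP), partition $d\in\{1,\dots,D\}$ holds independent counts $x_{n,d}\sim\mathrm{Poisson}(\lambda_n^*)$ of $N$ analytes. It belongs to a known sensor group $g\in\{1,\dots,G\}$ and produces
$$y_d=\Phi^{(g)}x_d+b_d\in\mathbb R^M, \tag{1}$$
where $b_d$ is noise. The target is the $k$-sparse vector $\lambda^*$.

Their main theorem [1, Thm. III.2] gives identifiability under three conditions: countable mixtures of the noise are identifiable, the null space of $\Phi$ contains no nonzero nonnegative vector, and the columns of $\Phi$ are distinct. It does not bound how close the distributions of two rate vectors can be. A recovery guarantee in terms of the system parameters is left as an open problem.

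### A. Contributions and Findings

We replace identifiability by a quantitative statement with a matching converse. The contributions are **1:** a necessary and sufficient condition for identifiability under arbitrary independent noise (Section III-A); **2:** a stability bound and a finite-sample guarantee for maximum likelihood, with a lower bound for every design (Section III-B); and **3:** the resulting optimal numbers of partitions and sensor groups (Section III-C). The second is the main result.

We find that a single group needs exponentially many partitions in $k^{1/M}$. A polynomial budget does allow the total number of sensors $GM$ to be $o(k)$, but the saving is only polylogarithmic.

### B. Previous Work

The follow-up [2] extends the theory of [1] to other sensing modalities and gives design rules for digital PCR. We know of no matching upper and lower sample bounds for (1). In network tomography, Vardi [3] proved identifiability for noiseless binary matrices with distinct nonzero columns, and [4], [5] use cumulants and characteristic functions. Our exact criterion is essentially the uniqueness of the Lévy–Khintchine representation [6], and we claim little novelty for it.

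The closest lower bound is due to Anderson et al. [7]. On $n^2$ random points of $[0,1]^M$, they find two Gaussian mixtures with disjoint centers at $L^1$ distance at most $\exp(-c(n/\log n)^{1/M})$. They also transfer this hardness to Poisson sources. Our converse covers all designs and has the correct dependence on $N$, $G$, and the noise level. It uses moment matching as in [8] and a pigeonhole argument on moments as in [9].

Our upper bound is related to sparse super-resolution, where noise amplification on a one-dimensional grid has an exponent linear in $k$ [10], [11]. The multivariate bound for arbitrary nodes in [12] also has a linear exponent. Diab and Batenkov [13], [14] show that the exponent of a cluster is its interpolation degree, which has order $k^{1/M}$ in general position. Such bounds depend on the geometry of the given nodes. A sensing design must control all $\binom N{2k}$ sets of columns at once, and a single group may supply far fewer than $k$ usable equations. Proposition A.1 overcomes both difficulties.

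That proposition adapts two known ideas: the separation of sparse and spread vectors from [15], and the rank argument behind the Cayley–Bacharach inequalities [16]. Our likelihood argument follows [17].

## II. Recovery Algorithms

### A. Notation

Assume $N\ge 4k$ and $\Lambda>0$, and let
$$\mathcal K=\{\lambda\in\mathbb R_+^N:\ \|\lambda\|_0\le k,\ \|\lambda\|_1\le\Lambda\}.$$
Partitions are independent. The noise is independent of the signal and has a known law, which may depend on the group. We write $\phi_n^{(g)}$ for the columns of $\Phi^{(g)}$, $P_\lambda^g$ for the law of one measurement in group $g$, and $\mathrm{TV}$ for total variation distance.

Outside Section III-A, matrix entries lie in $[0,1]$, as in the simulations of [1], and each noise coordinate satisfies $\mathbb E|b_m|\le\sigma$. This includes additive white Gaussian noise (AWGN) of variance $\sigma^2$. Put
$$H=\log(N/k),\qquad \bar\sigma=2+\sigma+\Lambda.$$
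We use the usual multi-index notation $t^\alpha$, $|\alpha|$, $\alpha!$. Positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants.

### B. Algorithms

The first estimator maximizes the likelihood $\mathcal L(\lambda)=\prod_d p(y_d|\lambda)$ over $\mathcal K$. This is the objective used in [1], with the constraint $\lambda\in\mathcal K$ added.

The second uses the characteristic function of $P^g_\lambda$, which is
$$f_\lambda^g(\omega)=\chi_g(\omega)e^{F_g(\lambda,\omega)},\qquad F_g(v,\omega)=\sum_n v_n\big(e^{\mathrm i\omega^T\phi_n^{(g)}}-1\big). \tag{2}$$
Here $\chi_g$ is the characteristic function of the noise. For a positive integer $L$, define
$$J=2^{M+6}L,\qquad h=\frac1{2MJ\bar\sigma},\qquad \mathcal F=h\{-J,\dots,J\}^M. \tag{3}$$
When $G=1$, take $L=\lceil k^{1/M}\rceil$. Let $\hat f$ be the empirical characteristic function and let $\hat F=\mathrm{Log}(\hat f/\chi_1)$, using the principal branch and setting $\mathrm{Log}\,0=0$. The estimator solves
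$$\min_{\lambda\ge0}\ \max_{\omega\in\mathcal F}\ |F_1(\lambda,\omega)-\hat F(\omega)|_\infty, \tag{4}$$
where $|z|_\infty=\max\{|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\}$. This is a linear program with $N+1$ nonnegative variables and $O(k)$ further constraints.

## III. Theory and Analysis

We first settle identifiability, then quantify it, and finally draw consequences for system design. Proofs are deferred to the Appendix.

### A. Exact Identifiability

**Definition III.1** (Identifiability). The model is identifiable if $\lambda\mapsto(P_\lambda^g)_{g\le G}$ is injective on $\mathbb R_+^N$.

**Theorem III.2** (Exact Criterion). *For any real matrices and any independent noise, $P^g_\lambda=P^g_{\lambda'}$ if and only if*
$$\sum_{n:\ \phi_n^{(g)}=\phi}(\lambda_n-\lambda_n')=0\quad\text{for every }\phi\ne0. \tag{5}$$
*Hence the model is identifiable exactly when the indicator vectors of the sets $\{n:\phi_n^{(g)}=\phi\}$, over all $g$ and all $\phi\neq0$, span $\mathbb R^N$. For $G=1$, this means that the columns are distinct and nonzero.*

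Sufficiency also holds for signal-dependent noise whenever the law of $y$ determines that of $\Phi^{(g)}x$, by applying the theorem with $b=0$. This is what the mixture assumption of [1] provides. The null space condition excludes zero columns, so [1, Thm. III.2] follows.

### B. Stable Identifiability and Sample Complexity

The difficulty of MMVP is governed by
$$U=\log(kH)+\min_{L\in\mathbb N:\ GL^M\ge k}\left\{L\log(\bar\sigma L)+\frac{LH}{G}+\frac{kH}{GL^M}\right\}. \tag{6}$$
One can read $L$ as the order of the moments being used. Each group supplies about $L^M$ moments, which explains the constraint. The first term in braces is the cost of extracting them from noise. The second is the cost of crowding among the $N$ columns. The third is the precision each moment needs so that together they specify a support.

**Theorem III.3** (Stability and Recovery). *Draw all matrix entries independently from $\mathrm{Uniform}(0,1)$, and let $G'=\min\{G,\lceil kH\rceil\}$. There is a constant $C$ depending only on $M$ such that, with probability at least $1-1/N$, the following hold for every noise with $\mathbb E|b_m|\le\sigma$.*

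*(a) For all $\lambda,\lambda'\in\mathcal K$,*
$$\|\lambda-\lambda'\|_1\le e^{CU}\max_{g\le G'}\mathrm{TV}(P_\lambda^g,P_{\lambda'}^g).$$

*(b) Split $D\ge G'$ partitions as evenly as possible among the first $G'$ groups. For each $\lambda^*\in\mathcal K$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\hat\lambda\in\mathcal K$ with $\mathcal L(\hat\lambda)\ge\mathcal L(\lambda^*)$ satisfies*
$$\|\hat\lambda-\lambda^*\|_1\le e^{CU}\sqrt{\log(2D/\delta)/D}.$$

The exponent $U$ in (b) cannot be improved by a better design or estimator.

**Definition III.4** (Sample Complexity). $D^\star$ is the least $D\ge2$ for which some matrices in $[0,1]^{M\times N}$, some fixed assignment of partitions to the $G$ groups, and some estimator achieve $\Pr(\|\hat\lambda-\lambda^*\|_1\le\Lambda/5)\ge2/3$ for every $\lambda^*\in\mathcal K$.

**Theorem III.5** (Optimality). *Under AWGN with $\sigma\ge\sigma_0>0$,*
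$$cU\le\log D^\star\le CU$$
*for all $k\ge1$, $N\ge4k$, and $G\ge1$. The constants depend only on $M$, $\Lambda$, and $\sigma_0$.*

### C. Partitions and Sensor Groups

The next two corollaries are in the setting of Theorem III.5.

**Corollary III.6** (One Group). *If $G=1$, then $\log D^\star\asymp k^{1/M}\log(\bar\sigma N)$.*

**Corollary III.7** (Groups Needed at a Given Budget). *Let $D\ge(\bar\sigma kH)^C$ for a sufficiently large constant $C$. Put $\rho=H/\log D$ and $\tau=\log(\bar\sigma\log D)/\log D$. The least $G$ for which $D^\star\le D$ satisfies*
$$G^\star\asymp 1+k(1+\rho)\tau^M+\big(k(1+\rho)\rho^M\big)^{1/(M+1)}. \tag{7}$$

For example, fix $\sigma$ and let $N=k^2$ and $D=k^{a}$ for a large constant $a$. As $k\to\infty$,
$$G^\star\asymp k\left(\frac{\log\log k}{\log k}\right)^M.$$
By comparison, the $GM$ group means cannot determine $\lambda^*$ when $GM<k$.

With one group, the optimal order needs no search over supports.

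**Proposition III.8** (Recovery by Linear Programming). *Let $G=1$, with the random matrix and the noise of Theorem III.3. The following holds with probability at least $1-1/N$ over the matrix, for some $C=C(M)$. For each $\lambda^*\in\mathcal K$, $\delta\in(0,1)$, and $D\ge C\log(2k/\delta)$, with probability at least $1-\delta$ every solution of (4) satisfies*
$$\|\hat\lambda-\lambda^*\|_1\le(\bar\sigma N)^{Ck^{1/M}}\sqrt{\log(2/\delta)/D}.$$

## IV. Discussion

The results give a rigorous basis for the advice in [1] to increase $M$ before $G$. With a bounded number of groups, one more sensor changes the exponent from order $k^{1/M}$ to order $k^{1/(M+1)}$. Doubling $G$ changes it only by a constant factor. The uniform random matrices used in [1] are already optimal at this level of precision.

Several questions remain. We have not optimized the constants or tracked their growth in $M$. The converse fixes $\Lambda$, does not cover $\sigma\to0$, and concerns one design that must serve every support. Theorem III.3 applies to the constrained likelihood maximizer and does not show that gradient ascent finds it. For general $G$, we do not know a polynomial-time method that attains (6).

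## Appendix

### A. Proof of Theorem III.2

Let $v=\lambda-\lambda'$. Condition (5) gives $F_g(v,\cdot)=0$, so the laws agree by (2).

Conversely, suppose the laws agree. Since $\chi_g$ is nonzero on a ball around the origin, $e^{F_g(v,\omega)}=1$ there. Continuity and $F_g(v,0)=0$ force $F_g(v,\cdot)=0$ on that ball. Exponentials with distinct frequencies are linearly independent on any open set, which gives (5). The spanning criterion follows because every vector is a difference of nonnegative vectors. ∎

### B. Moments of Random Points

Constants in Appendices B and C depend only on $M$. Let $t_n^{(g)}\in[0,1]^M$ be random points whose coordinates are all independent, with densities at most $2$. Fix $L$ with $GL^M\ge k$, take $J$ from (3), and define the seminorm
$$\|v\|_*=\max_g\ \max_{0\ne\alpha\in\{0,\dots,J\}^M}\Big|\sum_n v_n(t_n^{(g)})^\alpha\Big|\le\|v\|_1.$$
Set
$$T=1+\frac{\log N}G,\qquad W=LT+\log(2k)+\frac{k\log N}{GL^M}.$$

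**Proposition A.1.** *With probability at least $1-1/N$, every $2k$-sparse $v$ satisfies $\|v\|_1\le e^{CW}\|v\|_*$.*

We prove four lemmas first. For $r\ge1$, put $d_r=\lceil r^{1/M}\rceil$ and $w_r=12Md_rT$, and fix a set $\mathcal A_r\subseteq\{1,\dots,d_r\}^M$ of size $r$. For a set $\mathcal I$ of $r$ indices, let
$$V_g(\mathcal I)=\big((t_n^{(g)})^\alpha\big)_{n\in\mathcal I,\ \alpha\in\mathcal A_r}.$$
Call $g$ *regular* for $\mathcal I$ if $|\det V_g(\mathcal I)|\ge e^{-rw_r}$. Let $\mathcal E$ be the event that every nonempty $\mathcal I$ has more than $G/2$ regular groups.

We will use the following union bound twice. Among $G$ independent events, each of probability at most $p\le1$, at least half occur with probability at most $2^Gp^{G/2}=(4p)^{G/2}$.

**Lemma A.2.** $\Pr(\mathcal E)\ge1-1/(2N)$.

*Proof.* Let $P$ be a nonzero polynomial in $j$ of the coordinates, of degree at most $d$ in each, with coefficients in $\{0,\pm1\}$. We claim that $\mathbb E|P|^{-1/(2d)}\le6^j$.

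Factor $P$ in its last variable $t$ as $P_0\prod_i(t-z_i)$, with at most $d$ factors. The leading coefficient $P_0$ is a polynomial of the same type in the other variables, and it is almost surely nonzero. For every complex $z$, we have $\mathbb E|t-z|^{-1/2}\le4\sqrt2<6$. By Hölder's inequality, the expectation over $t$ is at most $6|P_0|^{-1/(2d)}$. Induction proves the claim.

Distinct permutations give distinct monomials in $\det V_g(\mathcal I)$, so the claim applies with $j=Mr$ and $d=d_r$. By Markov's inequality, a group is irregular with probability at most $p=(6e^{-6T})^{Mr}$. Since $4p\le N^{-6r/G}$, at least half the groups are irregular with probability at most $N^{-3r}$. Summing over $\mathcal I$ gives $\sum_{r\ge1}N^{-2r}\le1/(2N)$. ∎

Let $\kappa_s$ be the minimum of $\|v\|_*$ over $s$-sparse vectors with $\|v\|_1=1$, and set $\kappa_0=1$. This sequence is nonincreasing. Write $|v|_{(r)}$ for the $r$th largest magnitude in $v$.

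**Lemma A.3.** *Let $1\le r\le s$. If $v$ is $s$-sparse, $\|v\|_1=1$, and $\|v\|_*\le\kappa_{r-1}/2$, then $|v|_{(r)}\ge\kappa_{r-1}/(4s)$.*

*Proof.* Let $x\le s|v|_{(r)}$ be the $\ell_1$ mass outside the $r-1$ entries of largest magnitude. The triangle inequality gives $\|v\|_*\ge\kappa_{r-1}(1-x)-x\ge\kappa_{r-1}-2x$. ∎

**Lemma A.4.** *Assume $\mathcal E$. Let $|\mathcal I|=s$ with $2d_s\le J$, and let $v$ be nonnegative outside $\mathcal I$. Then at most $\lfloor s/4\rfloor$ entries $v_n$ with $n\in\mathcal I$ exceed $s^9e^{8w_s}\|v\|_*$.*

*Proof.* Choose a regular $g$, and write $V=V_g(\mathcal I)$ and $j=\lfloor s/4\rfloor$. All singular values of $V$ are at most $s$. The $(j+1)$th smallest, $\theta$, therefore satisfies $\theta^{j+1}s^s\ge e^{-sw_s}$. Hence $\theta\ge(se^{w_s})^{-4}$.

Let $\psi_n=((t_n^{(g)})^\alpha)_{\alpha\in\mathcal A_s}$. Each entry of $\sum_nv_n\psi_n\psi_n^T$ is a moment appearing in $\|v\|_*$. Thus
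$$V^T\mathrm{diag}(v_{\mathcal I})V\preceq\sum_{n=1}^Nv_n\psi_n\psi_n^T\preceq s\|v\|_*\,\mathrm{Id},$$
and so $\mathrm{diag}(v_{\mathcal I})\preceq s\|v\|_*(VV^T)^{-1}$. The $(j+1)$th largest eigenvalue on the right is $s\|v\|_*/\theta^2$. Monotonicity of eigenvalues gives the claim. ∎

Lemma A.4 needs one group to supply as many moments as there are unknowns. The next lemma pools the groups.

**Lemma A.5.** *Let $1\le r\le s\le2k$, $rG\ge4s$, $2d_r\le J$, and $0<a\le1$. Put*
$$\eta=(ae^{-2w_r}/8)^2\,N^{-20s/(rG)}. \tag{8}$$
*The probability that $\mathcal E$ holds and some $s$-sparse $v$ has $\|v\|_1=1$, $|v|_{(r)}\ge a$, and $\|v\|_*\le\eta$ is at most $N^{-3}$.*

*Proof.* By the volume bound on each support, the set of $s$-sparse vectors with $\|v\|_1=1$ and $|v|_{(r)}\ge a$ contains an $\eta$-net in $\ell_1$ of size at most $(3N/\eta)^s$. On the event in question, some net point has $\|v\|_*\le2\eta$. Fix a net point $v$, and let $\mathcal I$ index its $r$ entries of largest magnitude.

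Let $\mathcal E_g$ be the event that $g$ is regular for $\mathcal I$ and
$$\Psi:=\Big(\sum_nv_n(t_n^{(g)})^{\alpha+e_1}\Big)_{\alpha\in\mathcal A_r}\in[-2\eta,2\eta]^r,$$
where $e_1=(1,0,\dots,0)$. Condition on everything except the first coordinates of the points $t_n^{(g)}$, $n\in\mathcal I$. Then $\Psi$ is a polynomial map from $[0,1]^r$ to $\mathbb R^r$ with components of degree at most $2d_r$. On $\mathcal E_g$, its Jacobian determinant has magnitude
$$\prod_{n\in\mathcal I}|v_n|\prod_{\alpha\in\mathcal A_r}(\alpha_1+1)\ |\det V_g(\mathcal I)|\ge(ae^{-w_r})^r.$$

Bézout's inequality says that a square polynomial system has at most as many nonsingular solutions as the product of its degrees [18]. So $\Psi$ takes each value at most $(2d_r)^r$ times on $\mathcal E_g$. The area formula and the density bound $2^r$ give
$$\Pr(\mathcal E_g)\le\frac{2^r(2d_r)^r(4\eta)^r}{(ae^{-w_r})^r}\le(2\eta e^{2w_r}/a)^r,$$
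where we used $8d_r\le e^{w_r}$.

The events $\mathcal E_g$ are independent. If $\mathcal E$ holds and $\|v\|_*\le2\eta$, more than half of them occur. This has probability at most
$$(8\eta e^{2w_r}/a)^{rG/2}=\eta^{rG/4}N^{-5s}\le\eta^sN^{-5s}.$$
A union bound over the net gives $(3N^{-4})^s\le N^{-3}$. ∎

*Proof of Proposition A.1.* Let $q=k/(4L^M)$, so $q\le G/4$, and let $q_0=2^{M(M+2)}$.

*Case 1: $q<q_0$.* Then $2k\le(2^{M+5}L)^M$, so $2d_{2k}\le J$. Assume $\mathcal E$, and let $v$ be $s$-sparse with $s\le2k$. Applying Lemma A.4 to $v$ and $-v$ gives
$$|v|_{(2\lfloor s/4\rfloor+1)}\le s^9e^{8w_s}\|v\|_*.$$
Together with Lemma A.3, this gives $\kappa_s\ge\kappa_{\lfloor s/2\rfloor}/(4s^{10}e^{8w_s})$. The logarithm of the denominator is at most $Cs^{1/M}T$. Summing over successive halvings of $s$ yields
$$\log(1/\kappa_{2k})\le Ck^{1/M}T\le CLT\le CW.$$

*Case 2: $q\ge q_0$.* Put $s_0=2k$, $r_i=\lceil s_i/q\rceil$, and $s_{i+1}=r_i-1<s_i/q$. Stop at the first $I$ with $s_I=0$. Then $q^{I-1}\le2k$, $r_iG\ge4s_i$, and $r_i\le r_0=8L^M$. In particular, $2d_{r_i}\le J$.

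Define deterministic numbers backward from $\eta_I=1$, letting $\eta_i$ be (8) with $s=s_i$, $r=r_i$, and $a=\eta_{i+1}/(4s_i)$. With probability at least $1-1/(2N)-IN^{-3}\ge1-1/N$, the event $\mathcal E$ holds and none of the $I$ events of Lemma A.5 occurs.

In that case, backward induction gives $\kappa_{s_i}\ge\eta_i$. Indeed, an $s_i$-sparse unit vector with $\|v\|_*<\eta_i$ has $\|v\|_*\le\eta_{i+1}/2\le\kappa_{r_i-1}/2$. Lemma A.3 then gives $|v|_{(r_i)}\ge\eta_{i+1}/(4s_i)$, and such vectors have been excluded.

It remains to bound $x_i=\log(1/\eta_i)$. Let $Z=\log(2k)+q(\log N)/G$, so that $T/2\le Z\le W$. Since $q^{1/M}\ge4$, we have $d_{r_i}\le8L4^{-i}+2$. Using $s_i/r_i\le q$ in (8),
$$x_i\le2x_{i+1}+C4^{-i}LT+CZ,\qquad\text{so}\qquad x_0\le CLT+C2^IZ.$$
If $q\ge k^{1/(M+2)}$, then $I\le M+4$ and $x_0\le CW$. Otherwise, $Z\le Ck^{1/(M+2)}T$, and $q\ge q_0$ gives $2^{I-1}\le(2k)^{1/(M(M+2))}$. Hence
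$$2^IZ\le Ck^{\frac{M+1}{M(M+2)}}T\le C(k/q)^{1/M}T\le CLT,$$
and again $x_0\le CW$. ∎

### C. Proof of Theorem III.3

We have $U\ge\log(\bar\sigma kH)>1$. If $G>G'$, the choice $L=1$ shows that replacing $G$ by $G'$ raises $U$ by at most $2$. So we may assume $G=G'$.

Let $L$ attain the minimum in (6). We claim that $W\le CU$. Since $\log N=H+\log k$ and $k\le GL^M$, only the term $L(\log k)/G$ needs attention. It is at most $L$ if $G\ge\log k$. Otherwise $L^M\ge k/\log k\ge\sqrt k$, and it is at most $2ML\log L$.

*Part (a).* Define $t_n^{(g)}=\sin(h\phi_n^{(g)})/h$ coordinatewise. These coordinates are independent, lie in $[0,1]$, and have densities at most $1/\cos h\le2$. Thus Proposition A.1 applies.

For $0\neq\alpha\in\{0,\dots,J\}^M$, expand
$$\prod_m\sin(h\phi_m)^{\alpha_m}=\sum_{\omega\in\mathcal F}c_\omega e^{\mathrm i\omega^T\phi}.$$
Here $\sum|c_\omega|\le1$, and evaluating at $\phi=0$ gives $\sum c_\omega=0$. Therefore, for every $v\in\mathbb R^N$,
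$$\|v\|_*\le h^{-MJ}\max_{g,\ \omega\in\mathcal F}|F_g(v,\omega)|,\qquad h^{-MJ}\le e^{CL\log(\bar\sigma L)}. \tag{9}$$

Let $v=\lambda-\lambda'$ with $\lambda,\lambda'\in\mathcal K$, and let $\omega\in\mathcal F$. Then $|f^g_{\lambda'}(\omega)-1|\le hJ\,\mathbb E\|y\|_1\le1/2$ and $|F_g(v,\omega)|\le hJM\|v\|_1\le1$. Since $|e^z-1|\ge|z|/4$ for $|z|\le1$,
$$2\,\mathrm{TV}(P_\lambda^g,P_{\lambda'}^g)\ge|f^g_{\lambda'}(\omega)|\,\big|e^{F_g(v,\omega)}-1\big|\ge|F_g(v,\omega)|/8.$$
Combining this with (9) and Proposition A.1 proves (a).

*Part (b).* Write $\Delta(\lambda,\lambda')=\max_g\mathrm{TV}(P^g_\lambda,P^g_{\lambda'})$. Round the entries of $\hat\lambda$ up to multiples of $1/(kD)$ to obtain $\bar\lambda$. This vector lies in a fixed set of size at most $K=(N(\Lambda kD+2))^k$.

The Poisson mass functions satisfy $P(x|\bar\lambda)\ge e^{-1/D}P(x|\hat\lambda)$. Hence $\Delta(\bar\lambda,\hat\lambda)\le1/D$ and $\mathcal L(\bar\lambda)\ge e^{-1}\mathcal L(\lambda^*)$.

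For a fixed $\bar\lambda$, apply Markov's inequality to the square root of the likelihood ratio. Any two densities satisfy $\int\sqrt{pp'}\le\sqrt{1-\mathrm{TV}^2}$, and each group has at least $D/(2G)$ partitions. Thus
$$\Pr\big(\mathcal L(\bar\lambda)\ge e^{-1}\mathcal L(\lambda^*)\big)\le2\exp\big(-D\,\Delta(\bar\lambda,\lambda^*)^2/(4G)\big).$$
By a union bound, with probability at least $1-\delta$,
$$\Delta(\hat\lambda,\lambda^*)\le1/D+\sqrt{4G\log(2K/\delta)/D}.$$
Each of $k$, $H$, $\Lambda$, and $G/2$ is at most $e^U$, so (a) completes the proof. ∎

### D. Proof of Theorem III.5

The upper bound is Theorem III.3(b) with $\delta=1/3$.

For the lower bound, consider any system that succeeds with $D$ partitions. By adding partitions that the estimator ignores, we may assume that $D$ exceeds a large constant. This changes $\log D$ by at most a constant factor. Deleting unused groups can only increase $U$, so we may also assume $G\le D$.

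*Step 1: Many columns are close in every group.* Let $n_0=\lfloor(N/4k)^{1/(2GM)}\rfloor\ge1$, and divide $[0,1]^M$ into cubes of side $1/n_0$. There are $n_0^{GM}\le\sqrt{N/4k}$ ways to choose one cube per group. Hence some set $\mathcal S$ of at least $2\sqrt{kN}$ indices has its columns in a single cube in each group. Let $c_g$ be the lower corner of that cube, and let $Q=\lfloor2\sqrt{N/k}\rfloor\ge4$. Then
$$|\mathcal S|\ge kQ,\qquad \log Q\ge H/2,\qquad 2\log n_0\ge\frac H{GM}-\log16. \tag{10}$$

For $v$ supported in $\mathcal S$, define $\mu_{g,\alpha}(v)=\sum_nv_n(\phi_n^{(g)}-c_g)^\alpha$. Put $z=M/(n_0\sigma)^2$, and let $L$ be the least positive integer with $z^L/L!\le D^{-4}$. Call $\mu_{g,\alpha}$ a *low moment* if $1\le|\alpha|<L$. The number of low moments is $R\le G(L^M-1)$.

*Step 2: Low moments must separate distant rates.* Let $\lambda,\lambda'\in\mathcal K$ be supported in $\mathcal S$, each with total rate $\Lambda$. Suppose that $v=\lambda-\lambda'$ has $\|v\|_1\ge\Lambda/2$. We claim that some low moment of $v$ exceeds $\Lambda/D^2$ in magnitude.

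Suppose not. Fix a group and omit its index. Let $\gamma$ be the noise density, and let $\zeta=\sum_nv_n\gamma(\cdot-\phi_n)$. The Poisson law satisfies $\partial P(x|\lambda)/\partial\lambda_n=P(x-e_n|\lambda)-P(x|\lambda)$, and $\sum_nv_n=0$. So along the segment from $\lambda'$ to $\lambda$, the derivative of the density of $y$ is an average of translates of $\zeta$. It follows that $2\,\mathrm{TV}(P_\lambda,P_{\lambda'})\le\|\zeta\|_{L^1}$.

By Cauchy–Schwarz and a Gaussian integral,
$$\|\zeta\|_{L^1}^2\le\int\frac{\zeta(y)^2}{\gamma(y-c)}\,dy=\sum_{n,n'}v_nv_{n'}e^{(\phi_n-c)^T(\phi_{n'}-c)/\sigma^2}=\sum_\alpha\frac{\mu_\alpha(v)^2}{\sigma^{2|\alpha|}\alpha!}.$$
We have $\mu_0(v)=0$, $|\mu_\alpha(v)|\le2\Lambda n_0^{-|\alpha|}$, and $\sum_{|\alpha|=j}1/\alpha!=M^j/j!$. The last sum is therefore at most
$$\Lambda^2D^{-4}e^{M/\sigma^2}+4\Lambda^2\sum_{j\ge L}\frac{z^j}{j!}\le5\Lambda^2e^{M/\sigma_0^2}D^{-4}.$$
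Summing over partitions, the two laws of the full data are within $C/D<1/3$ in total variation. But the balls of radius $\Lambda/5$ around $\lambda$ and $\lambda'$ are disjoint, so success at both requires distance at least $1/3$. This proves the claim.

*Step 3: There are many low moments.* Suppose $R<k$. Then some nonzero $v$ on $k+1$ indices of $\mathcal S$ has zero sum and zero low moments. Scale it so that $\|v\|_1=2\Lambda$. Its positive and negative parts lie in $\mathcal K$ and contradict Step 2. Thus $R\ge k$, which gives $L\ge2$ and $GL^M\ge k$.

Next, take $k$ disjoint blocks of $Q$ indices in $\mathcal S$. A word in $\{1,\dots,Q\}^k$ selects one index per block, and we give each selected index the rate $\Lambda/k$. A Hamming ball of radius $k/4$ has at most $2^kQ^{k/4}$ words. Greedy selection therefore yields at least $Q^{3k/4}2^{-k}\ge Q^{k/4}$ rate vectors at pairwise $\ell_1$ distance at least $\Lambda/2$.

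Their low moments lie in $[0,\Lambda]^R$. Divide this box into $D^{2R}$ cubes of side $\Lambda/D^2$. By Step 2, no two of the vectors share a cube, so $D^{2R}\ge Q^{k/4}$. With (10), this gives
$$\frac{kH}{GL^M}\le16\log D. \tag{11}$$

*Step 4: Many low moments require many partitions.* Let $j=L-1\ge L/2$. Minimality of $L$ and $j!\ge(j/e)^j$ give $j\log(j/(ez))\le4\log D$. By (10) and $\sigma^2\ge c\bar\sigma$, there is a constant $C_1$ with
$$j\log(\bar\sigma L)+\frac{jH}{GM}\le4\log D+C_1j.$$
Considering $L\ge e^{2C_1}$ and $L<e^{2C_1}$ separately shows that $C_1j\le\frac12j\log(\bar\sigma L)+C_1e^{2C_1}$. Hence
$$L\log(\bar\sigma L)+LH/G\le C\log D. \tag{12}$$
Finally, (11), (12), and $G\le D$ give $kH\le CD(\log D)^{M+1}$, so $\log(kH)\le C\log D$. Since $L$ is feasible in (6), adding these bounds gives $U\le C\log D$. ∎

### E. Proofs of Corollaries III.6 and III.7

For $G=1$, every feasible $L$ is at least $k^{1/M}$, so $U\ge k^{1/M}\log(\bar\sigma N)/M$. The choice $L=\lceil k^{1/M}\rceil$ gives the matching upper bound. This proves Corollary III.6.

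For Corollary III.7, write $u=\log D$. If $D^\star\le D$, then $U\le Cu$. The minimizing $L$ thus satisfies $GL^M\ge ck(1+\rho)$ and $L\le CG/\rho$. It also satisfies $L\le C/\tau$, because $L\log u\le2L\log L+u$. Therefore
$$G\ge ck(1+\rho)\tau^M,\qquad G^{M+1}\ge ck(1+\rho)\rho^M,$$
which gives the lower bound in (7).

Conversely, fix a small constant $\epsilon>0$, and let $G$ be at least $C$ times the right side of (7). Then $G\ge C\rho$. For large $C$, the hypothesis on $D$ gives $\tau\le\epsilon$ and $\log(kH)\le\epsilon u$. The integer $L=\lfloor\epsilon\min\{1/\tau,G/\rho\}\rfloor$ then satisfies $1\le L\le u$ and $GL^M\ge k(1+\rho)/\epsilon$. Each of the four terms in (6) is at most $\epsilon u$. For small enough $\epsilon$, Theorem III.5 gives $D^\star\le D$. ∎

### F. Proof of Proposition III.8

Use the points $t_n$ of Appendix C with $L=\lceil k^{1/M}\rceil$, and assume $\mathcal E$. Case 1 of Proposition A.1 applies, and $\log N\le W\le Ck^{1/M}\log N$.

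Let $v=\hat\lambda-\lambda^*$. Choose a set $\mathcal I$ of $2k$ indices containing the support of $\lambda^*$ and the $k$ largest signed entries of $v$. Since $\lfloor k/2\rfloor<k$, Lemma A.4 shows that every entry outside $\mathcal I$ lies in $[0,(2k)^9e^{8w_{2k}}\|v\|_*]$. Hence $\|v_{\mathcal I^c}\|_1\le e^{CW}\|v\|_*$. Proposition A.1 gives $\|v_{\mathcal I}\|_1\le e^{CW}(\|v\|_*+\|v_{\mathcal I^c}\|_1)$. With (9),
$$\|v\|_1\le(\bar\sigma N)^{Ck^{1/M}}\max_{\omega\in\mathcal F}|F_1(v,\omega)|. \tag{13}$$

By Hoeffding's inequality, with probability at least $1-\delta$,
$$\max_{\omega\in\mathcal F}|\hat f(\omega)-f^1_{\lambda^*}(\omega)|\le\epsilon:=2\sqrt{\log(4|\mathcal F|/\delta)/D}.$$
Here $|\mathcal F|\le Ck$, so $\epsilon\le1/4$ by the assumption on $D$. On $\mathcal F$, we have $|f^1_{\lambda^*}|\ge1/2$ and $|F_1(\lambda^*,\cdot)|\le1/2$. Thus $\hat F=F_1(\lambda^*,\cdot)+\mathrm{Log}(1+\xi)$ with $|\xi|\le2\epsilon$.

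The objective in (4) is therefore at most $4\epsilon$ at $\lambda^*$, and so also at $\hat\lambda$. This gives $|F_1(v,\omega)|\le12\epsilon$ on $\mathcal F$, and (13) completes the proof. ∎
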